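# Can Later Claims Lower the Optimal Dividend Value under the Sparre Andersen Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the shareholders of an insurance company can lose when its claims are postponed, that is, when the waiting times of the Sparre Andersen model become stochastically larger. Dividends are unrestricted, and the claim intensity is a bounded continuous function of the time since the last claim, positive except possibly at zero. On the infinite horizon, postponement is harmless for every claim size distribution if and only if the arrivals are Poisson. For a nondecreasing intensity it is harmless on this horizon once the loss ratio reaches an explicit threshold. For any other intensity it can be harmful at loss ratios arbitrarily close to any attainable value. On a finite horizon, every waiting time distribution, the exponential included, has a harmful postponement for some claim size distribution. Finally, the value is nondecreasing in the time since the last claim, for all claim sizes and horizons, exactly when the intensity is nonincreasing. It is nonincreasing in the same sense only when the intensity is constant.

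**Keywords:** Singular control, optimal dividend, renewal process, stochastic order, increasing failure rate.

**Mathematics Subject Classification:** 93E20, 91G05, 60E15, 60K05.

## 1. Introduction

De Finetti [6] proposed valuing an insurance company by the largest expected discounted dividends that it can pay before ruin. For compound Poisson claims this problem is well understood; see Azcue and Muler [3] and Schmidli [9]. With renewal arrivals, the time since the last claim carries information. Albrecher and Hartinger [1] showed that a strategy using this information can beat every horizontal barrier. Bai, Ma and Xing [4] characterized the value function for bounded dividend rates. Tian, Bai and Guo [10] treated unrestricted dividends on a finite horizon, and showed that the value $V(s,x,w)$ is nonincreasing in the time $s$, increasing in the surplus $x$ and continuous in the elapsed time $w$.

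Later work concerns the form of the optimal strategy. For exponential claims and observed phases of the waiting time, Tian and Liu [11] obtained phase-wise barriers, the highest belonging to the phase of highest intensity. Miao [7] proved that a barrier depending on time and elapsed time is optimal for exponential claims, and that this can fail for the other claim distributions with continuous nondecreasing hazard.

These papers fix the arrival process. We compare two arrival processes and ask whether it is always better for claims to come later. To our knowledge this has not been asked. For the probability of ruin without dividends the answer is yes, since the processes can be coupled so that one surplus dominates the other (see Whitt [12] for such couplings). For dividends the coupling does not help, because the company with later claims cannot observe the earlier ones. It does help when one process is a thinning of the other, as in Miller [8], but that is a much stronger requirement.

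Later claims can in fact lower the value. Capital is costly and is held mainly while the intensity is high. A claim that ends such a period releases the capital, so shareholders may prefer it to come early. For the intensities of Assumption 2.1, our results are of three kinds.

- **Infinite horizon.** Postponement is harmless for all claim size distributions only in the Poisson model, where it always is (Theorem 7.3). If the intensity is nondecreasing, it is harmless when the loss ratio reaches an explicit threshold or the discount rate is small (Theorem 5.2, Corollary 5.3). For any other intensity, a high loss ratio gives no protection (Theorem 6.2).
- **Finite horizon.** In the setting of [10], every waiting time distribution has a harmful postponement for some claim size distribution (Theorem 7.4). On any horizon, every nonzero claim size distribution admits a premium rate and a waiting time distribution for which doubling all waiting times lowers the value (Theorem 7.5).
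- **Elapsed time.** The value is nondecreasing in $w$, for all claim sizes and horizons, exactly when the intensity is nonincreasing. The symmetric statement is false: the value is nonincreasing in $w$ in this sense only for Poisson arrivals (Theorem 8.1).

Sections 2–4 give the model, some basic properties and the dynamic programming equation. Section 5 proves the positive results, Sections 6 and 7 prove the negative ones, and Section 8 treats the elapsed time.

## 2. Model and Assumptions

Claims occur at times $\sigma_n=T_1+\dots+T_n$ and have sizes $U_n$. All these waiting times and sizes are independent. The waiting times have distribution $F$, with density $f$ and $\bar F(t)=\exp\{-\int_0^t\lambda(s)ds\}$. The sizes have distribution $G$, and $U$ denotes a generic size. Let $W_t$ be the time since the last claim. If $W_0=w$, the first waiting time has intensity $\lambda(w+\cdot)$.

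**Assumption 2.1.** The premium rate $p$ and the discount rate $c$ are positive. Every waiting time distribution has an intensity that is bounded and continuous on $[0,\infty)$ and positive on $(0,\infty)$. The distribution $G$ on $[0,\infty)$ is arbitrary.

This assumption is in force throughout. In [10], $G$ is also continuous. Proposition 3.3 shows that our characterizations are unchanged under that restriction.

A strategy is a predictable, nondecreasing, left-continuous process $L$ with $L_0=0$. The surplus is
$$X_t=x+pt-\sum_{\sigma_n\le t}U_n-L_t,$$
and the ruin time is $\tau=\inf\{t:X_t<0\}$. Dividends may not cause ruin, and none are paid from $\tau$ on. We allow a strategy to use randomness independent of the claims. Conditioning on this randomness shows that it does not change the value. For a horizon $T\in(0,\infty]$, put
$$V^F_T(x,w)=\sup_L\mathbb E_{x,w}\int_{[0,T]}e^{-ct}dL_t,\qquad V^F(x)=V^F_\infty(x,0).$$
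The function $V(s,x,w)$ of [10] is $V^F_{T-s}(x,w)$. If $T<\infty$, we may assume that the remaining surplus is paid at $T$.

**Definition 2.2.** A distribution $\tilde F$ is a *postponement* of $F$ if $\tilde F(t)\le F(t)$ for all $t$. Given $F,G,p,c,T$, postponement is *harmless* if $V_T^{\tilde F}(x,0)\ge V_T^F(x,0)$ for every postponement $\tilde F$ and every $x\ge0$.

We use the notation
$$\beta=\int_0^\infty e^{-ct}dF(t),\qquad m=p\int_0^\infty e^{-ct}\bar F(t)dt=\frac pc(1-\beta),\qquad \lambda_c=\frac{c\beta}{1-\beta},$$
$$\Lambda=\sup_t\lambda(t),\qquad I(y)=\mathbb E[U\wedge y],\qquad \alpha(r)=\int_0^re^{-ct}dt.$$
A tilde marks the corresponding quantity for $\tilde F$. We have $\lambda_c\le\Lambda$, with equality for Poisson arrivals. The *loss ratio* is
$$\ell=\frac{\lambda_c\,I(p/c)}{p}\in[0,\lambda_c/c].$$
It is the expected present value of all claims, each capped at $p/c$, divided by the present value of all premiums.

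## 3. Basic Properties of the Value Function

**Proposition 3.1.** The expected discounted dividends of a strategy equal $x+p\alpha(T)-C$, where
$$C=\mathbb E\Big[c\int_0^{\tau\wedge T}e^{-ct}X_tdt+\sum_{\sigma_n\le\tau\wedge T}e^{-c\sigma_n}(U_n\wedge X_{\sigma_n-})+p\int_{\tau\wedge T}^Te^{-ct}dt\Big].\tag{3.1}$$
The function $V_T^F(x,w)-x$ is nondecreasing in $x$ and takes values in $[0,p/c]$. Moreover, $0\le V^F_\infty-V^F_T\le(p/c)e^{-cT}$.

**Proof.** Integrate $e^{-ct}X_t^+$ by parts up to $\tau\wedge T$. This gives (3.1) and the bound $V_T^F\le x+p/c$. Monotonicity and the lower bound hold because capital can be paid out at once. For the last assertion, note that a finite horizon strategy is also an infinite horizon strategy, and that paying out the whole surplus at $T$ loses at most the premiums due after $T$. $\square$

The next proposition uses the classical thinning construction; see [8, 12].

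**Proposition 3.2.** Suppose that $\tilde\lambda(t)\le\lambda(s)$ whenever $s\le t$. Then $V^{\tilde F}_T(x,\tilde w)\ge V^F_T(x,w)$ for $\tilde w\ge w$.

**Proof.** The company facing $\tilde F$ generates fictitious claims, with size distribution $G$, at rate $\lambda(W_t)-\tilde\lambda(\tilde W_t)$. Here $W$ starts at $w$ and is reset by both real and fictitious claims. Since $W\le\tilde W$, the rate is nonnegative. The combined claims follow the model with $F$, so the company can apply any strategy for that model. Its real surplus is at least the fictitious one. $\square$

**Proposition 3.3.** Let $G_n$ be the continuous distribution of $U+\xi/n$, where $\xi$ is independent and uniform on $[0,1]$. The value for $G_n$ converges to the value for $G$ at all but countably many $x$. Hence a strict inequality between two values that holds for $G$ at every $x$ also holds for some $G_n$ at some $x$.

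**Proof.** By adding fictitious amounts $\xi/n$ to the claims, we see that the value for $G$ is at least that for $G_n$. Conversely, a company with capital $x+\eta$ and claims $U+\xi/n$ can draw $U$ from its conditional distribution. It can then follow any strategy for $G$ and capital $x$ until claim number $\lfloor n\eta\rfloor$. So the lower limit of its value is at least the value for $G$ at $x$. This gives convergence at every positive continuity point of the latter, which is monotone in $x$. $\square$

## 4. Dynamic Programming at the First Claim

Let $\mathscr V$ be the set of functions $v$ on $[0,\infty)$ for which $v(x)-x$ is nonnegative, bounded, nondecreasing and right-continuous. It is complete in the uniform distance. For $v\in\mathscr V$ put
$$H(y)=\mathbb E[v(y-U);U\le y],\qquad \varphi(y)=H(y)-y.$$
Since $H$ is nondecreasing and right-continuous, $\varphi$ is upper semicontinuous. Also
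$$\varphi(y)\le v(y)-y-I(y).\tag{4.1}$$

A *plan from $x$* is a function $y:(0,\infty)\to[0,\infty)$ such that $y(t)-pt$ is nonincreasing and at most $x$. It prescribes the surplus until the next claim. If that claim comes at time $t$ and the continuation value is $v$, the payoff is
$$\Pi_y(t)=x+\int_0^te^{-cs}(p-cy(s))ds+e^{-ct}\varphi(y(t)).$$
This is the sum of the discounted dividends paid before $t$ and of $e^{-ct}H(y(t))$. Define
$$\mathscr A_Fv(x)=\sup_y\int\Pi_y\,dF=x+m+\sup_y\int_0^\infty e^{-ct}\Big[\varphi(y(t))-\frac{c\,y(t)}{\lambda(t)}\Big]f(t)dt.\tag{4.2}$$
For claims with a density, the following principle is contained in [7, Proposition 3.2]. We include a proof because our $G$ may have atoms.

**Theorem 4.1.** $V^F$ is the unique fixed point of $\mathscr A_F$ in $\mathscr V$. If $\mathscr A_{\tilde F}V^F\ge V^F$, then $V^{\tilde F}\ge V^F$. If $\mathscr A_{\tilde F}V^F<V^F$ everywhere, then $V^{\tilde F}<V^F$ everywhere.

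**Proof.** By (4.1) and (4.2), $\mathscr A_Fv(x)-x$ is bounded, nondecreasing and at least $m$. If $x_n\downarrow x$, then by Helly's theorem any plans from $x_n$ have a subsequence converging pointwise to a plan from $x$. Fatou's lemma and upper semicontinuity give right-continuity. Thus $\mathscr A_F$ maps $\mathscr V$ into itself. It is monotone and is a contraction with constant $\beta$. Let $v$ be its fixed point.

On $(\sigma_n,\sigma_{n+1}]$, a predictable process is a measurable function of time and of the history at $\sigma_n$ [5, Appendix A2]. Given that history, a strategy is therefore a plan. Iterating $v=\mathscr A_Fv$ shows that its expected discounted dividends before $\sigma_n$ are at most $v(x)$. Hence $V^F\le v$.

Conversely, split $[0,\infty)$ into countably many intervals that contain their left endpoints and on which $v(x)-x$ varies by at most $\varepsilon$. On each, use a left-continuous $\varepsilon$-optimal plan from the left endpoint. Applying this rule initially and after each claim earns at least $v(x)-2\varepsilon/(1-\beta)$, because $\mathbb E[e^{-c\sigma_n}(1+\sigma_n)]\to0$. So $V^F=v$. The comparisons follow by iterating the monotone contraction $\mathscr A_{\tilde F}$. $\square$

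## 5. When Postponement Is Harmless

We look for nearly optimal plans whose payoff $\Pi_y(t)$ is nondecreasing in $t$. The first lemma makes the plan itself monotone, without any concavity of $\varphi$. Its proof adapts the pooling of adjacent violators from isotonic regression [2].

**Lemma 5.1.** Let $\varphi$ be upper semicontinuous on $[0,b]$ and let $k:(0,\infty)\to\mathbb R$ be nonincreasing. For every plan $y\le b$ from $x$ there is a nondecreasing plan $z\le b$ from $x$ such that
$$\varphi(z(t))-k(t)z(t)\ge\varphi(y(t))-k(t)y(t)\quad\text{for all }t>0.\tag{5.1}$$

**Proof.** First fix $t_1<\dots<t_n$ and start from $z_i=y(t_i)$. These numbers satisfy
$$z_1\le x+pt_1,\qquad z_{i+1}-z_i\le p(t_{i+1}-t_i).$$
Suppose that $z_1\le\dots\le z_j$ and $z_j>z_{j+1}$. Let $z^*$ maximize $\varphi(z)-k(t_j)z$ on $[z_{j+1},z_j]$. Replace $z_i$ by $z_i\wedge z^*$ for $i\le j$, and replace $z_{j+1}$ by $z^*$. The constraints are preserved, and the first $j+1$ terms are now nondecreasing.

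In terms of the old values, for $i\le j$ with $z_i>z^*$ we have
$$\varphi(z_i)-\varphi(z^*)\le k(t_j)(z_i-z^*)\le k(t_i)(z_i-z^*).$$
Likewise,
$$\varphi(z^*)-\varphi(z_{j+1})\ge k(t_j)(z^*-z_{j+1})\ge k(t_{j+1})(z^*-z_{j+1}).$$
So no term $\varphi(z_i)-k(t_i)z_i$ decreases. After at most $n-1$ steps, all the required properties hold at $t_1,\dots,t_n$.

The conditions (5.1), $z(t)\le x+pt$ and $0\le z(t)-z(s)\le p(t-s)$ for $s<t$ define closed subsets of the compact product space $[0,b]^{(0,\infty)}$. We have shown that any finitely many of these sets intersect. Hence they all do. $\square$

**Theorem 5.2.** Let $T=\infty$. If $\lambda$ is nondecreasing and
$$\ell\ge1-\frac{\lambda_c}{\Lambda},\tag{5.2}$$
then postponement is harmless. In particular, it is harmless for Poisson arrivals and every $G$.

**Proof.** Write $V=V^F$, and let $H,\varphi$ be associated with $V$. Put $\rho=1/\lambda_c-1/\Lambda$, so that (5.2) reads $I(p/c)\ge\rho p$. Let $b$ maximize $\varphi(y)-cy/\Lambda$ on $[0,\infty)$. It exists because $\varphi$ is upper semicontinuous and bounded above.

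*Step 1. We show that $V(b)\le p/c$.* By (4.2) and (4.1),
$$V(b)-b\le m+\beta\Big(\varphi(b)-\frac{cb}\Lambda\Big)\le m+\beta\Big(V(b)-b-I(b)-\frac{cb}\Lambda\Big).$$
Rearranging gives
$$0\le c\,(V(b)-b)\le p-\lambda_c\Big(I(b)+\frac{cb}{\Lambda}\Big),\tag{5.3}$$
and therefore
$$cV(b)\le p-\lambda_c\big(I(b)-\rho cb\big).\tag{5.4}$$
If $b>p/c$, then $I(b)+cb/\Lambda>\rho p+p/\Lambda=p/\lambda_c$, contrary to (5.3). So $b\le p/c$. Concavity of $I$ gives $I(b)\ge(cb/p)I(p/c)\ge\rho cb$, and (5.4) yields $V(b)\le p/c$.

*Step 2. Nondecreasing plans below $b$ suffice.* Since $c/\lambda(t)\ge c/\Lambda$, replacing a plan $y$ by $y\wedge b$ does not decrease the integrand in (4.2). Now apply Lemma 5.1 with $k=c/\lambda$.

*Step 3. For such a plan, $\Pi_y$ is nondecreasing.* For $0\le z\le z+d\le b$, Proposition 3.1 and Step 1 give
$$\log\frac{V(z+d)}{V(z)}\ge\frac{V(z+d)-V(z)}{V(z+d)}\ge\frac{cd}{p}.$$
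Averaging over the claim size, we obtain
$$H(z)\le e^{-cd/p}H(z+d),\qquad H(z+d)\le p/c.$$

Fix $t,s>0$ and put $d=y(t+s)-y(t)\in[0,ps]$. Between $t$ and $t+s$ the plan pays the amount $ps-d$ at a rate in $[0,p]$. The present value of these payments is smallest when they are made as late as possible. Hence
$$\begin{aligned}
e^{ct}\big[\Pi_y(t+s)-\Pi_y(t)\big]&\ge\frac pc\big(e^{-cd/p}-e^{-cs}\big)+e^{-cs}H(y(t)+d)-H(y(t))\\
&\ge e^{-cd/p}H(y(t)+d)-H(y(t))\ge0.
\end{aligned}$$

For a postponement $\tilde F$ it follows that $\int\Pi_y\,d\tilde F\ge\int\Pi_y\,dF$. By Step 2, $\mathscr A_{\tilde F}V\ge V$, and Theorem 4.1 applies. $\square$

The intensity of $\tilde F$ need not be monotone. For Erlang(2) waiting times with parameter $\nu$, the threshold in (5.2) is $(\nu+c)/(2\nu+c)$, which is close to one half when $c/\nu$ is small.

**Corollary 5.3.** Let $T=\infty$ and let $\lambda$ be nondecreasing. For every $G$ and $p$ there is $c_0>0$ such that postponement is harmless for all $c<c_0$.

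**Proof.** If $U=0$ almost surely, every value equals $x+p/c$. Otherwise, by (5.4) and Steps 2 and 3, it suffices to show that $I(b)\ge\rho cb$ for small $c$. Suppose this fails along a sequence $c\downarrow0$.

We have $\lambda_c\to1/\mathbb ET_1>0$, so $\rho$ stays bounded. Since $I(y)/y$ is positive and nondecreasing, $b\to\infty$. Thus $I(b)\to\mathbb EU$ and $\liminf cb>0$. By (5.3), $\mathbb EU<\infty$ and
$$0\le\limsup c\,(V(b)-b)<p_0:=p-\mathbb EU/\mathbb ET_1.$$

On the other hand, start from capital $x$ and pay at a constant rate $p_1\in(0,p_0)$. By the law of large numbers, the probability $P(x)$ of never being ruined tends to one as $x\to\infty$. Once $b\ge x$,
$$c\,(V(b)-b)\ge c\,(V(x)-x)\ge p_1P(x)-cx.$$
Letting $c\downarrow0$, then $x\to\infty$ and $p_1\uparrow p_0$, gives a contradiction. $\square$

## 6. The Necessity of a Nondecreasing Intensity

We construct claim size distributions for which the value is explicit. Given $\theta,u>0$, put
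$$K(t)=\int_0^te^{-cs}\big(f(s)-\theta\bar F(s)\big)ds,\qquad D(r)=\max_{r^+\le t\le r+u/p}K(t)-K(r^+)\quad(r\ge-u/p),$$
$$R(x)=\frac{cp}{\theta}\int_{-(x\wedge u)/p}^\infty D(r)\,dr.$$
The next proof splits the surplus into layers, as in [7, Lemma 4.3].

**Lemma 6.1.** Let $v\in\mathscr V$. Suppose that $\varphi(y)=\varphi_0+cy/\theta$ on $[0,u]$ and $\varphi(y)\le\varphi(u)$ for $y>u$. Then, for every $F$,
$$\mathscr A_Fv(x)=x+m+\beta\varphi_0+R(x).$$
Moreover, $R$ is continuously differentiable, $0\le R\le cu/\theta$ and $0\le R'\le c\Lambda u/(\theta p)$.

**Proof.** We may restrict to plans $y\le u$, and then to $x\le u$. The last integral in (4.2) becomes $\beta\varphi_0+(c/\theta)\int y\,dK$.

The function $\zeta(t)=t-y(t)/p$ is nondecreasing, and $\max(-x/p,\,t-u/p)\le\zeta(t)\le t$. For $r>-x/p$, the set $\{t>0:\zeta(t)<r\le t\}$ is thus an interval, possibly empty, from $r^+$ to some $\vartheta(r)\in[r^+,r+u/p]$. By Fubini's theorem,
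$$\int y\,dK=p\int_{-x/p}^\infty\big[K(\vartheta(r))-K(r^+)\big]dr\le p\int_{-x/p}^\infty D(r)dr.$$

Let $\vartheta^*(r)$ be the smallest maximizer of $K$ on $[r^+,r+u/p]$. It is nondecreasing in $r$, since both endpoints are. The choice $\zeta(t)=\inf\{r\ge-x/p:\vartheta^*(r)\ge t\}$ defines a plan that attains equality.

The bound on $R$ follows from $\int y\,dK\le u$. Finally, $R'(x)=(c/\theta)\max_{[0,(u-x)^+/p]}K$, and $K'\le\Lambda$. $\square$

**Theorem 6.2.** Let $T=\infty$, fix $p,c$, and suppose that $\lambda$ is not nondecreasing. Then there are a distribution $G$ on $[0,p/c]$ and a postponement $\tilde F$ such that $V^{\tilde F}(x)<V^F(x)$ for all $x$. The loss ratio can be taken arbitrarily close to any number in $[0,\lambda_c/c]$.

**Proof.** Choose $0<t_1<t_2$ and $\theta$ with $\lambda(t_1)>\theta>\lambda(t_2)$ such that $\{\lambda=\theta\}$ has Lebesgue measure zero. The last condition excludes only countably many $\theta$. Since $K'$ has the sign of $\lambda-\theta$, the set $Z$ of maximizers of $K$ on $[t_1,t_2]$ is a compact null subset of $(t_1,t_2)$. Fix $t_0\in Z$ and $\pi\in(0,1)$. Below, $u<p/c$ is small, and in particular $[t_0-u/p,\,t_0+u/p]\subset[t_1,t_2]$.

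*Step 1. The claim sizes.* Define $\varphi_0>0$ and $v\in\mathscr V$ by
$$\varphi_0=\pi\big(m+\beta\varphi_0+R(0)\big),\qquad v(x)=x+m+\beta\varphi_0+R(x).$$
Then $\varphi_0=\pi v(0)$ and $v'=1+O(u)$. As $u\downarrow0$,
$$v(0)\to\frac{m}{1-\beta\pi}\in(0,p/c).$$
Let $h$ be the continuous solution of the Volterra equation
$$v(0)h(y)+\int_0^yv'(y-z)h(z)dz=1+\frac c\theta-\pi v'(y),\qquad0\le y\le u.\tag{6.1}$$
By Gronwall's inequality, $h$ is bounded uniformly for small $u$. Hence $h=(1+c/\theta-\pi)/v(0)+O(u)>0$.

Let $G$ have mass $\pi$ at $0$, density $h$ on $(0,u)$, and the remaining mass $q=1-\pi+O(u)$ at $p/c$. Its loss ratio tends to $(1-\pi)\lambda_c/c$ as $u\downarrow0$.

We check the hypotheses of Lemma 6.1. We have $H(0)=\varphi_0$, and (6.1) says that $H'=1+c/\theta$ on $(0,u)$. The function $H$ is continuous at $u$, and on $(u,p/c)$ we have $H'\le(1-q)(1+O(u))<1$. For $y\ge p/c$, (4.1) gives
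$$\varphi(y)\le v(0)+O(u)-\frac{qp}{c}=\varphi_0-(1-\pi)\Big(\frac pc-v(0)\Big)+O(u)<\varphi_0.$$
So for small $u$ the lemma gives $\mathscr A_Fv=v$, that is, $v=V^F$. Fix such a $u$.

*Step 2. The postponement.* Since $Z$ is compact and null, there is a smooth $\chi$ with values in $[0,1]$ and compact support in $(t_1,t_2)$ which equals one near $Z$ and satisfies
$$p\Big(1+\frac c\theta\Big)\int\chi(t)dt<\frac{cu}{\theta}e^{-ct_2}.\tag{6.2}$$
For small $\varepsilon>0$, $\tilde F=F-\varepsilon\chi$ is a postponement satisfying Assumption 2.1. Integration by parts gives
$$\tilde K(t)=K(t)-\varepsilon e^{-ct}\chi(t)-\varepsilon(c+\theta)\int_0^te^{-cs}\chi(s)ds.$$

On the part of $[t_1,t_2]$ where $\chi<1$, $K$ stays a positive distance below $K(t_0)$. For small $\varepsilon$ we therefore have
$$\max_{t_1\le t\le t_2}\big[K(t)-\varepsilon e^{-ct}\chi(t)\big]\le K(t_0)-\varepsilon e^{-ct_2}.$$
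For $r\in[t_0-u/p,t_0]$ we have $D(r)=K(t_0)-K(r)$. It follows that, for every $r$,
$$\tilde D(r)\le D(r)+\varepsilon\chi(r^+)-\varepsilon e^{-ct_2}\mathbf 1_{\{t_0-u/p\le r\le t_0\}}.$$
Also $\tilde\beta\le\beta$ and $\tilde m\le m+p\varepsilon\int\chi$. Lemma 6.1, applied to $\tilde F$, and (6.2) now give
$$\mathscr A_{\tilde F}v(x)-v(x)\le\varepsilon\Big[p\Big(1+\frac c\theta\Big)\int\chi(t)dt-\frac{cu}\theta e^{-ct_2}\Big]<0$$
for all $x$. Theorem 4.1 completes the proof. $\square$

**Corollary 6.3.** Let $T=\infty$ and $\beta\ge1/2$. Postponement is harmless for every $G$ satisfying (5.2) if and only if $\lambda$ is nondecreasing.

**Proof.** Here $\lambda_c/c\ge1>1-\lambda_c/\Lambda$, so Theorems 5.2 and 6.2 apply. $\square$

## 7. Rare Claims and the Poisson Process

The remaining counterexamples come from an expansion of the value when nonzero claims are rare. For a distribution $G_0$ on $[0,\infty)$, with tail $\bar G_0$, put
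$$\psi(z)=\inf_{y\ge0}\{cy+z\bar G_0(y)\},\qquad z\ge0.$$
This function is concave and $1$-Lipschitz, and $0\le\psi(z)\le z$.

**Lemma 7.1.** Fix $c,T,w,G_0$ and a bounded continuous function $\mu\ge0$. Let $p\to\infty$. Let the intensity $\lambda$ and a number $\delta\in(0,1]$ depend on $p$ so that $p\delta\lambda=\mu$ and $\Lambda$ stays bounded. Let a claim have distribution $G_0$ with probability $\delta$ and be zero otherwise. Then, uniformly in $x\ge0$,
$$V^F_T(x,w)=x+p\alpha(T)-\mathbb E_w\int_0^Te^{-ct}\psi\big(\alpha(T-t)\mu(W_t)\big)dt+o(1).$$

**Proof.** Put $Y_t=\alpha(T-t)\mu(W_t)$, which is at most $M:=\sup\mu/c$. Denote the expectation in the statement by $\kappa$.

Under any strategy, ruin occurs at rate $\delta\lambda(W_t)\bar G_0(X_t)$. The last term of (3.1) is therefore
$$p\,\mathbb E\int_{\tau\wedge T}^Te^{-ct}dt=\mathbb E\int_0^{\tau\wedge T}e^{-ct}Y_t\bar G_0(X_t)dt\le\frac Mc.\tag{7.1}$$
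Dropping the claim term in (3.1) and using (7.1) twice, we get
$$C\ge\mathbb E\int_0^{\tau\wedge T}e^{-ct}\psi(Y_t)dt\ge\kappa-\frac{M^2}{cp}.$$

For the opposite bound, fix $\varepsilon>0$ and a finite $T_0\le T$ with $M\int_{T_0}^Te^{-ct}dt\le\varepsilon$. By uniform continuity, there is a function $b(t,s)\ge0$ on $[0,T_0]\times[0,w+T_0]$, constant on each cell of a finite rectangular grid, such that
$$cb(t,s)+z\bar G_0(b(t,s))\le\psi(z)+\varepsilon\qquad\text{for }z=\alpha(T-t)\mu(s).$$
Let $B=\max b$, and put $b=0$ for $t>T_0$. Consider the strategy that pays out whatever exceeds $b(t,W_t)$.

Before ruin, $X_t\le b(t,W_t)$ for almost every $t$. Equality holds except during periods of length at most $B/p$ following time zero, a claim, or a change of cell. The expected number of these periods before $T_0$ is bounded in $p$. The claim term in (3.1) is at most $B\delta\Lambda/c=BM/p$. By (7.1),
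$$C\le\kappa+\varepsilon/c+\varepsilon+O(1/p),$$
uniformly in $x$. $\square$

For $k>0$ define
$$\kappa^F_T(w)=\mathbb E_w\int_0^Te^{-ct}\min\{c,\;k\alpha(T-t)\lambda(W_t)\}\,dt.$$

**Corollary 7.2.** Fix $p,c,T$. If $\kappa^{\tilde F}_T(\tilde w)>\kappa^F_T(w)$ for some $k$, then there is a two-point distribution $G$ with $V^{\tilde F}_T(x,\tilde w)<V^F_T(x,w)$ for all $x$.

**Proof.** Let $G_0$ be the unit mass at $1$, so that $\psi(z)=c\wedge z$. Apply Lemma 7.1 to both models with a large premium rate $p'$ and $\delta=k/p'$. Then multiply all amounts of money by $p/p'$. $\square$

For $T=\infty$ and $k=c^2/\theta$ we have
$$\kappa^F_\infty(w)=1-\frac c\theta S(w),\qquad S(w)=\mathbb E_w\int_0^\infty e^{-ct}(\theta-\lambda(W_t))^+dt.\tag{7.2}$$
Conditioning on the first claim gives
$$S(0)=\frac{\int_0^\infty e^{-ct}\bar F(t)(\theta-\lambda(t))^+dt}{c\int_0^\infty e^{-ct}\bar F(t)dt}.\tag{7.3}$$

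**Theorem 7.3.** Let $T=\infty$ and fix $p,c$. Postponement is harmless for every $G$ if and only if $\lambda$ is constant. If $\lambda$ is nondecreasing and not constant, the harmful postponement can even be chosen with $\tilde\lambda\le\lambda$.

**Proof.** Sufficiency is part of Theorem 5.2. If $\lambda$ is not constant, take $\inf\lambda<\theta<\sup\lambda$. Let $\chi\ge0$ be smooth and not identically zero, with compact support in $\{t>0:\lambda(t)>\theta\}$. For small $\varepsilon$, the postponement $\tilde F=F-\varepsilon\chi$ still has intensity above $\theta$ on that support.

The numerator of (7.3) is then positive and unchanged, while the denominator strictly increases. So $\kappa^{\tilde F}_\infty(0)>\kappa^F_\infty(0)$, and Corollary 7.2 applies.

If $\lambda$ is nondecreasing, $\{\lambda>\theta\}$ is a half-line. Lowering $\lambda$ slightly on a bounded part of it has the same effect on (7.3). $\square$

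On a finite horizon the Poisson process is no longer an exception.

**Theorem 7.4.** For every $F,p,c$ and every $T<\infty$, there are $G$ and a postponement $\tilde F$ such that $V^{\tilde F}_T(x,0)<V^F_T(x,0)$ for all $x$.

**Proof.** Take a smooth $\chi\ge0$ supported in $[0,4]$, with $\chi'\ge0$ on $[0,2]$, $\chi(1)>0$ and $\chi'\ge-1/2$. Then
$$\Delta=\int_0^4\big[\min\{1,r(1+\chi'(r))\}-\min\{1,r\}\big]dr>0,$$
because the integrand is nonnegative and is positive somewhere in $(0,1)$. For small $\eta>0$ put
$$\tilde\lambda(t)=\lambda(t)+\lambda(T)\chi'\Big(\frac{T-t}\eta\Big),\qquad k=\frac{c}{\eta\lambda(T)}.$$
This intensity satisfies Assumption 2.1. It defines a postponement, since
$$\int_0^t(\lambda-\tilde\lambda)(s)ds=\eta\lambda(T)\chi\Big(\frac{T-t}\eta\Big)\ge0.$$

Couple the two arrival processes until the elapsed time first reaches $T-4\eta$. The integrands defining $\kappa^F_T(0)$ and $\kappa^{\tilde F}_T(0)$ are bounded by $c$ and can differ only on $[T-4\eta,T]$. There are three cases.

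- The first claim falls in $(4\eta,T-4\eta]$. Then the integrands agree.
- The first claim falls in $[0,4\eta]$. This has probability $O(\eta)$ and contributes $O(\eta^2)$.
- There is no claim by time $T-4\eta$. The probability of this tends to $\bar F(T)$, and with conditional probability $1-O(\eta)$ neither process has a claim by time $T$.

Substituting $t=T-\eta r$ in the last case, we obtain
$$\kappa^{\tilde F}_T(0)-\kappa^F_T(0)=\eta\,ce^{-cT}\bar F(T)\Delta+o(\eta).$$
This is positive for small $\eta$, and Corollary 7.2 applies. $\square$

So far the claim sizes were chosen to suit $F$. They can instead be prescribed, for example as exponential.

**Theorem 7.5.** Fix $c$, $T\in(0,\infty]$, $\gamma>1$ and any $G$ with $G(0)<1$. There are $p$ and $F$ such that multiplying all waiting times by $\gamma$ strictly lowers $V_T^F(x,0)$ for every $x$.

**Proof.** Take $G_0=G$, $\delta=1$ and $\lambda=\mu/p$ in Lemma 7.1. The stretched waiting times have intensity $\tilde\mu/p$, where $\tilde\mu(t)=\mu(t/\gamma)/\gamma$. As $p\to\infty$, $\mathbb P(W_t=t)\to1$ in both models. It therefore suffices to find a bounded continuous $\mu$, bounded away from zero, with
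$$\int_0^Te^{-ct}\psi(\alpha(T-t)\tilde\mu(t))dt>\int_0^Te^{-ct}\psi(\alpha(T-t)\mu(t))dt.\tag{7.4}$$

The ratio $\psi(z)/z$ is positive and tends to zero as $z\to\infty$. Hence $\gamma\psi(z/\gamma)>\psi(z)$ for some $z$. For $\mu=(z/\alpha(T))\mathbf 1_{[0,\eta]}$, the two sides of (7.4) are $\eta\gamma\psi(z/\gamma)+o(\eta)$ and $\eta\psi(z)+o(\eta)$. So (7.4) holds for small $\eta$. By dominated convergence it still holds for a close continuous approximation of this $\mu$ that is bounded away from zero. $\square$

## 8. The Dependence on the Elapsed Time

**Theorem 8.1.** Fix $F,p,c$.

1. $V^F_T(x,w)$ is nondecreasing in $w$ for all $G$, $x$ and finite $T$ if and only if $\lambda$ is nonincreasing.
2. $V^F_T(x,w)$ is nonincreasing in $w$ for all $G$, $x$ and finite $T$ if and only if $\lambda$ is constant.

**Proof.** Sufficiency in (1) is Proposition 3.2 with $\tilde F=F$. Sufficiency in (2) holds because the value then does not depend on $w$.

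For $k=1$ we have $\kappa^F_T(w)=\lambda(w)T^2/2+o(T^2)$ as $T\downarrow0$. By Corollary 7.2, if $\lambda(w')>\lambda(w)$, then $V^F_T(\cdot,w')<V^F_T(\cdot,w)$ for some $T$ and $G$. This proves necessity in (1). It also shows that the property in (2) forces $\lambda$ to be nondecreasing.

Suppose finally that $\lambda$ is nondecreasing and not constant. By continuity, there are $w_1<w_2$ and $\theta$ with
$$\lambda(0)<\theta<\lambda(w_1)<\lambda(w_2).$$
Starting from $w_1$ or $w_2$, the integrand in (7.2) vanishes until the first claim. Thus $S(w_i)=\mathbb E_{w_i}[e^{-cT_1}]\,S(0)$, where $S(0)>0$.

Since $\lambda(w_1+t)\le\lambda(w_2+t)$, with strict inequality near $t=0$, we get $S(w_1)<S(w_2)$. Corollary 7.2 gives a $G$ with $V^F_\infty(x,w_1)<V^F_\infty(x,w_2)$. By Proposition 3.1, the inequality persists at each $x$ for large finite $T$. So the property in (2) fails. $\square$

## 9. Future work

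Our counterexamples establish the sign of the loss and do not estimate how large it can be. It would be interesting to find the infimum of $V^{\tilde F}(x)/V^F(x)$ over all models and postponements. We also do not claim that the threshold (5.2) is the smallest possible. Theorem 7.3 shows only that some restriction on the claim sizes is needed outside the Poisson case. On a finite horizon, Proposition 3.2 is our only sufficient condition, and a counterpart of Theorem 5.2 remains open.
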